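\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Fast Last-Iterate Convergence of SGD\\
in the Smooth Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{attia} proved that on convex $\beta$-smooth losses, the $T$-th iterate of
stochastic gradient descent (SGD) with any stepsize $0<\eta<2/\beta$ has expected
excess risk
$\widetilde O\bigl(\frac{1}{\eta(2-\beta\eta)T^{1-\beta\eta/2}}
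+\frac{\eta}{(2-\beta\eta)^2}T^{\beta\eta/2}\sigma_\star^2\bigr)$,
where $\sigma_\star^2$ is the gradient variance at a minimizer.
We give a one-page proof of this theorem, for the whole range of stepsizes and with
smaller constants. The proof iterates one inequality about a single step of SGD.
Its potential is a Moreau envelope whose parameter decreases along the run, as in
\citet{grimmer} and \citet{condat}. We let the parameter decrease by
$4\eta/(2-\beta\eta)$ per step instead of $2\eta$. Under interpolation, the expected
potential then grows by a factor of at most $1+\beta\eta/(2k)$ when $k$ steps remain,
and noise is handled by adding a constant to the losses.
The same inequality gives the corresponding theorem for sampling without replacement.
\end{abstract}

\section{Introduction}

This paper concerns the last iterate of stochastic gradient descent (SGD) on the problem
\[
  \min_{x\in\R^d} F(x):=\E_{z\sim\cZ}[f(x;z)],
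\]
in which every loss $f(\cdot;z)$ is convex and $\beta$-smooth. From a point $x_1$ and
independent samples $z_1,z_2,\ldots\sim\cZ$, the algorithm computes
\begin{equation}\label{eq:sgd}
  x_{t+1}=x_t-\eta\nabla f(x_t;z_t).
\end{equation}
Noise is measured only at a minimizer $x^\star$ of $F$, through
$\sigma_\star^2:=\E\norm{\nabla f(x^\star;z)}^2$. When $\sigma_\star=0$, the case called
\emph{interpolation}, the average of the iterates converges at the rate $O(1/T)$
\citep{srebro}. The last iterate is harder to analyze, especially for large stepsizes.
Such stepsizes cannot always be avoided: the randomized Kaczmarz method and continual
linear regression both return the last iterate of SGD with $\eta=1/\beta$
\citep{needell,evron}.

\citet{attia} showed that for every $0<\eta<2/\beta$, the last iterate satisfies the
guarantee of the average up to a factor $T^{\beta\eta/2}$ and a logarithm in the noise
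term. This gives the rate $O(1/\sqrt T)$ under interpolation with $\eta=1/\beta$, and
$\widetilde O(1/T+\sigma_\star/\sqrt T)$ with a tuned stepsize. Their proof starts from a
weighted regret bound containing a term
$\norm{\nabla f(x_t;z_t)-\nabla f(x_s;z_t)}^2$ for every pair $s\le t$. It applies
Young's inequality with a separate parameter for each pair, and then estimates the
resulting double sums. Shorter arguments are known for $\eta<1/\beta$, but they give
worse exponents (Table~\ref{tab:proofs}).

We show that the full theorem follows from the textbook expansion of
$\norm{x_{t+1}-y}^2$, once $y$ is taken to be a suitable proximal point of $x_t$.

\begin{table}[t]
\centering\small
\caption{\textbf{Last-iterate analyses for convex smooth losses.} The overhead is the
factor multiplying $\norm{x_1-x^\star}^2/(\eta T)$ in the bound, with factors independent
of $T$ suppressed.}
\label{tab:proofs}
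\vspace{1mm}
\begin{tabular}{llll}
\toprule
\textsc{reference} & \textsc{stepsize} & \textsc{overhead} & \textsc{method}\\
\midrule
\citet[App.~D]{attia} & $\eta<1/\beta$ & $T^{(2-\beta\eta)\beta\eta}$ & suffix averages\\
\citet{garrigos} & $\eta<1/\beta$ & $T^{2\beta\eta/(1+\beta\eta)}$ & weighted regret\\
\citet[Thms.~1, 2]{attia} & $\eta<2/\beta$ & $T^{\beta\eta/2}$ & weighted regret, pairwise terms\\
\citet{sk} & $\eta<2/\beta$ & $\log^3T$ & multiscale coupling, suffix averages\\
\textbf{This paper} & $\eta<2/\beta$ & $T^{\beta\eta/2}$ & a one-step inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of contributions}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove Theorems~1 and~2 of \citet{attia} by a single argument, under the same
assumptions and with smaller constants. The whole proof is Section~\ref{sec:proofs}.
It needs no regret bound, no average-iterate bound and no comparison between distinct
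iterates beyond a single step. The only sum it evaluates is the harmonic sum, and the only
results it quotes are the textbook inequalities for smooth convex functions.

\item The argument saves a factor $2-\beta\eta$ in both terms of the bound; see
\eqref{eq:master}. In particular, the interpolation bound stays finite as
$\eta\to2/\beta$.

\item The same one-step inequality, with a short stability argument, gives a
self-contained proof of their Theorem~3 on sampling without replacement.
\end{enumerate}

\paragraph{Open problems.}
For fixed $\eta$ and large $T$, the overhead $T^{\beta\eta/2}$ is no longer the best
known: \citet{sk} reduce it to $\log^3T$. We do not recover that result, and it would be
interesting to derive it from a one-step inequality as well.

\subsection{Related work}

\paragraph{Last-iterate techniques.}
Most analyses follow either the suffix averaging of \citet{shamir} or the method of
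\citet{zamani}, which compares $x_t$ with a weighted mean of $x^\star$ and the past
iterates. The second approach was brought to the stochastic setting by \citet{liu}, and it
underlies the bounds in terms of $\sigma_\star$ of \citet{attia}, \citet{garrigos} and
\citet{vaidyan}.

\paragraph{Sharper rates for large stepsizes.}
For quadratic losses under interpolation, \citet{dd} obtained the rate $O(1/T)$ at
$\eta=1/\beta$. For general losses, \citet{sk} couple SGD with runs from which blocks of
samples are deleted, compare gradient moments across dyadic time scales, and finish with
suffix averaging. Their theorem and that of \citet{attia} are incomparable. Theirs is much
stronger for a fixed stepsize, while under interpolation with $\eta=1/(\beta\log_2T)$ it
gives $O(\log^4T/T)$ rather than $O(\log T/T)$.

\paragraph{Moreau envelopes as potentials.}
The form of our potential is not new. \citet{davis} used the envelope of \citet{moreau} to
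analyze stochastic subgradient methods, comparing each iterate with its proximal point.
\citet[Section~2.1]{grimmer} observed that their last-iterate induction for SGD bounds an
envelope whose parameter decreases to zero. \citet[Section~3]{condat} made this envelope
the potential in an analysis of proximal SGD. In both places the parameter is twice the
sum of the remaining stepsizes, that is, $2\eta(T-t)$ for a constant stepsize.
Using Young's inequality to pass from the gradient at the iterate to the gradient at the
comparison point also has precedents, in \citet[Section~2.2]{attia} and
\citet[Lemma~3]{sk}. What we add, to our knowledge, is to apply this step with
cocoercivity at the proximal point, and to enlarge the parameter so that the recursion
closes with the exponent $\beta\eta/2$. With the usual parameter, our calculation would
give no convergence at $\eta=1/\beta$ (Section~\ref{sec:outline}).

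\section{Last-iterate bounds under low noise}

\paragraph{Problem setup.}
Let $\cZ$ be a distribution on a set $Z$. For each $z\in Z$, the loss
$f(\cdot;z)\colon\R^d\to\R$ is convex, and its gradient is $\beta$-Lipschitz in the
Euclidean norm. The risk $F$ is finite and has a minimizer $x^\star$ with
$\sigma_\star^2<\infty$. Since
$\norm{\nabla f(x;z)}\le\norm{\nabla f(x^\star;z)}+\beta\norm{x-x^\star}$, we may
differentiate under the expectation. Hence $F$ is convex and $\beta$-smooth with
$\nabla F(x)=\E\nabla f(x;z)$, and all expectations below are finite. We write
\[
  D:=\norm{x_1-x^\star},\qquad \theta:=\beta\eta/2,
\]
so that the condition $0<\eta<2/\beta$ reads $0<\theta<1$.

\subsection{Main results}

The next two statements are Theorems~1 and~2 of \citet{attia} with smaller constants.

\begin{theorem}[interpolation]\label{thm:interp}
In the setup above, suppose that $\sigma_\star=0$, as happens when $x^\star$ minimizes
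every loss. For all $0<\eta<2/\beta$ and $T\ge2$, the iterates \eqref{eq:sgd} satisfy
\[
  \E[F(x_T)-F(x^\star)]\le\frac{2D^2}{\eta(2-\beta\eta)T^{1-\beta\eta/2}}.
\]
The right-hand side equals $2\beta D^2/\sqrt T$ for $\eta=1/\beta$, and is at most
$3\beta D^2\log_2(T)/T$ for $\eta=1/(\beta\log_2T)$.
\end{theorem}

\begin{theorem}[low noise]\label{thm:noise}
In the setup above, for all $0<\eta<2/\beta$ and $T\ge2$, the iterates \eqref{eq:sgd}
satisfy
\[
  \E[F(x_T)-F(x^\star)]
  \le\frac{6D^2}{\eta(2-\beta\eta)T^{1-\beta\eta/2}}
  +\frac{22\eta}{(2-\beta\eta)^2}\,\sigma_\star^2\,T^{\beta\eta/2}\log_2(T+2).
\]
For $\eta=\min\bigl\{1/(\beta\log_2T),\,D/\sqrt{\sigma_\star^2T\log_2(T+2)}\bigr\}$,
this gives
\[
  \E[F(x_T)-F(x^\star)]
  \le\frac{9\beta D^2\log_2T}{T}+\frac{42\sigma_\star D\sqrt{\log_2(T+2)}}{\sqrt T}.
\]
\end{theorem}

The original statements have the constants $3,3,6$ in place of $2,2,3$, and
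$12,24,24,120$ in place of $6,22,9,42$. We deduce both theorems from one bound, valid for
every $\epsilon>0$ and $T\ge1$:
\begin{equation}\label{eq:master}
  \E[F(x_T)-F(x^\star)]
  \le(eT)^{\theta+\epsilon}
  \left(\frac{D^2}{\eta T}+\frac{\eta\sigma_\star^2}{(1-\theta)\epsilon}\right).
\end{equation}

\subsection{Proof outline}\label{sec:outline}

This subsection only motivates the one parameter choice in the proof;
Section~\ref{sec:proofs} does not depend on it. Suppose for now that $\sigma_\star=0$ and
$F(x^\star)=0$.

\paragraph{Starting point: a shrinking envelope.}
For $h>0$, let $M_k(x)=\min_y\{F(y)+\norm{x-y}^2/(2hk)\}$. Then $M_T(x_1)$ is at most
$D^2/(2hT)$, and $M_1(x_T)$ is comparable to $F(x_T)$. It therefore suffices to bound the
growth of $\E M_{T-t+1}(x_t)$ in one step.

\paragraph{Step (i): moving the gradient to the proximal point.}
Let $y$ attain the minimum in $M_{k+1}(x_t)$. Cocoercivity bounds $\norm{x_{t+1}-y}^2$
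using the stochastic gradient at $y$ alone. The mean of that gradient is a multiple of
$x_t-y$, and its second moment is at most $2\beta F(y)$. Both quantities already appear in
the potential.

\paragraph{Step (ii): balancing two growth rates.}
Put $r=2\eta/h$. In passing from $M_{k+1}(x_t)$ to $\E M_k(x_{t+1})$, this calculation
multiplies the distance term and the risk term by
\[
  1+\frac{1-r}{k}\qquad\text{and}\qquad 1+\frac{r\theta}{(1-\theta)k},
\]
respectively. The usual choice $h=2\eta$ leads to the overhead $T^{\theta/(1-\theta)}$,
which is $T$ at $\eta=1/\beta$. The choice $r=1-\theta$ makes both factors equal to
$1+\theta/k$, and the product of these over $k<T$ is of order $T^\theta$.

\section{Extensions and implications}

\paragraph{Sampling without replacement.}
Our one-step inequality still applies when the distribution of the next sample depends on
the past. This yields Theorem~3 of \citet{attia}, without its additional term
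$4\beta^2\eta D^2/T$. The proof is in Appendix~\ref{app:wor}.

\begin{theorem}\label{thm:wor}
Let $F$ be the average of $n$ convex $\beta$-smooth losses $f(\cdot;z)$, $z\in Z$, with a
common minimizer $x^\star$. Run \eqref{eq:sgd} with $0<\eta<2/\beta$ along a uniformly
random ordering $z_1,\ldots,z_n$ of $Z$. For all $2\le T\le n$,
\[
  \E[F(x_T)-F(x^\star)]\le\frac{9D^2}{\eta(2-\beta\eta)T^{1-\beta\eta/2}}.
\]
\end{theorem}

\paragraph{Kaczmarz and continual learning.}
\citet{attia} obtain $O(1/\sqrt T)$ rates for the block Kaczmarz method, continual linear
regression and projections onto convex sets by inserting their SGD bounds into the
reductions of \citet{evron}. The bounds proved here can be inserted in the same way.

\section{Proofs}\label{sec:proofs}

Every convex $\beta$-smooth $\varphi\colon\R^d\to\R$ satisfies, for all $u,v\in\R^d$,
\begin{gather}
  \frac1{2\beta}\norm{\nabla\varphi(u)-\nabla\varphi(v)}^2
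  \le\varphi(u)-\varphi(v)-\ip{\nabla\varphi(v)}{u-v}
  \le\frac\beta2\norm{u-v}^2,\label{eq:smooth}\\
  \norm{\nabla\varphi(u)-\nabla\varphi(v)}^2
  \le\beta\ip{\nabla\varphi(u)-\nabla\varphi(v)}{u-v};\label{eq:coco}
\end{gather}
see \citet[Theorem~2.1.5]{nesterov}. For $k\ge1$, define
\[
  M_k(x):=\min_{y\in\R^d}\left\{F(y)+\frac{\norm{x-y}^2}{2hk}\right\},
  \qquad\text{where}\quad h:=\frac{2\eta}{1-\theta}.
\]
The function being minimized is strongly convex, so it has a unique minimizer $y$, and
$\nabla F(y)=(x-y)/(hk)$.

\subsection{One step of SGD}

\begin{lemma}\label{lem:step}
Let $a\ge\theta$ be such that $\frac\eta4\E\norm{\nabla f(u;z)}^2\le aF(u)$ for all
$u\in\R^d$. Fix $x\in\R^d$ and $k\ge1$, let $y$ attain the minimum in $M_{k+1}(x)$, and
let $x^+=x-\eta\nabla f(x;z)$ with $z\sim\cZ$. Then
\[
  \E M_k(x^+)\le F(y)+\frac{\E\norm{x^+-y}^2}{2hk}\le\Bigl(1+\frac ak\Bigr)M_{k+1}(x).
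\]
\end{lemma}

\begin{proof}
The first inequality holds by the definition of $M_k$. For the second, write
$g_x=\nabla f(x;z)$ and $g_y=\nabla f(y;z)$. By Young's inequality, \eqref{eq:coco} and
$\beta/\theta=2/\eta$,
\[
  \norm{g_x}^2\le\frac{\norm{g_x-g_y}^2}{\theta}+\frac{\norm{g_y}^2}{1-\theta}
  \le\frac2\eta\ip{g_x-g_y}{x-y}+\frac{\norm{g_y}^2}{1-\theta}.
\]
Consequently,
\[
  \norm{x^+-y}^2=\norm{x-y}^2-2\eta\ip{g_x}{x-y}+\eta^2\norm{g_x}^2
  \le\norm{x-y}^2-2\eta\ip{g_y}{x-y}+\frac{\eta h}{2}\norm{g_y}^2.
\]
The choice of $y$ gives $2\eta\,\E g_y=2\eta\nabla F(y)=\frac{1-\theta}{k+1}(x-y)$.
Taking expectations and dividing by $2hk$, we get
\[
  \frac{\E\norm{x^+-y}^2}{2hk}
  \le\frac{k+\theta}{k+1}\cdot\frac{\norm{x-y}^2}{2hk}+\frac{\eta}{4k}\E\norm{g_y}^2
  \le\Bigl(1+\frac ak\Bigr)\frac{\norm{x-y}^2}{2h(k+1)}+\frac akF(y).
\]
Now add $F(y)$ to both sides.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:interp} and~\ref{thm:noise}}

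Fix $\epsilon>0$. Adding a constant to the losses changes neither the iterates nor the
excess risk, so we may assume that $F(x^\star)=\eta\sigma_\star^2/(4\epsilon)$. In
particular, $F\ge0$. By \eqref{eq:smooth} and $\nabla F(x^\star)=0$, we have
$\E\norm{\nabla f(u;z)-\nabla f(x^\star;z)}^2\le2\beta(F(u)-F(x^\star))$. Young's
inequality then gives
\[
  \frac\eta4\E\norm{\nabla f(u;z)}^2
  \le\Bigl(1+\frac\epsilon\theta\Bigr)\theta\bigl(F(u)-F(x^\star)\bigr)
  +\Bigl(1+\frac\theta\epsilon\Bigr)\frac{\eta\sigma_\star^2}{4}
  =(\theta+\epsilon)F(u),
\]
so Lemma~\ref{lem:step} holds with $a=\theta+\epsilon$. For $t=1,\ldots,T-1$, apply it
conditionally on $z_1,\ldots,z_{t-1}$, with $x=x_t$ and $k=T-t$. Since $1+a/k\le e^{a/k}$
and $\sum_{k<T}1/k\le\ln(eT)$,
\begin{equation}\label{eq:product}
  \E M_1(x_T)\le M_T(x_1)\prod_{k=1}^{T-1}\Bigl(1+\frac ak\Bigr)
  \le(eT)^a\Bigl(F(x^\star)+\frac{D^2}{2hT}\Bigr).
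\end{equation}
Finally, if $y$ attains the minimum in $M_1(x)$, then $\nabla F(y)=(x-y)/h$, and the upper
bound in \eqref{eq:smooth} yields
\begin{equation}\label{eq:end}
  F(x)\le F(y)+(2+\beta h)\frac{\norm{x-y}^2}{2h}\le\frac{4}{1-\theta}M_1(x),
\end{equation}
because $F(y)\ge0$ and $2+\beta h=2(1+\theta)/(1-\theta)$. As $F(x^\star)\ge0$,
\eqref{eq:product} and \eqref{eq:end} prove \eqref{eq:master}.

It remains to read off the constants, using $e^\theta\le1/(1-\theta)=2/(2-\beta\eta)$.
If $\sigma_\star=0$, letting $\epsilon\to0$ in \eqref{eq:master} gives the bound of
Theorem~\ref{thm:interp}. In general, put $L=\log_2(T+2)$ and take $\epsilon=1/\ln(eT)$.
Then $(eT)^\epsilon=e$ and $1/\epsilon\le2L$, which gives the first bound of
Theorem~\ref{thm:noise}, with constants $2e<6$ and $8e<22$.

For the tuned stepsizes, $\eta\le1/(\beta\log_2T)$ implies $2-\beta\eta\ge1$ and
$T^\theta\le\sqrt2<3/2$. This proves the last claim of Theorem~\ref{thm:interp}, and shows
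that the first bound of Theorem~\ref{thm:noise} is at most
$9D^2/(\eta T)+33\eta\sigma_\star^2L$. Substituting
$1/\eta\le\beta\log_2T+\sigma_\star\sqrt{TL}/D$ and $\eta\sigma_\star\le D/\sqrt{TL}$
gives the second bound. (If $D=0$, the tuned run stays at $x^\star$.)\qed

\appendix

\section{Proof of Theorem~\ref{thm:wor}}\label{app:wor}

Subtract a constant from each loss so that $f(x^\star;z)=0$ for all $z$. Then
\eqref{eq:smooth} gives
\begin{equation}\label{eq:self}
  \norm{\nabla f(u;z)}^2\le2\beta f(u;z)\qquad\text{for all $u$ and $z$}.
\end{equation}
Write $f_i=f(\cdot;z_i)$ and $B_T=(eT)^\theta D^2/(\eta T)$. We bound separately the
losses that the algorithm has not yet used and those that it has.

\paragraph{Unused losses.}
Let $\E_t$ denote expectation given $z_1,\ldots,z_{t-1}$. These samples determine $x_t$
and the function $F_t=\frac1{n-t+1}\sum_{i\ge t}f_i$. Given them, each $z_i$ with $i\ge t$
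is uniform on the unused samples. Hence, for $t<n$ and every $y$ determined by
$z_1,\ldots,z_{t-1}$,
\[
  \E_tf_t(y)=\E_tF_{t+1}(y)=F_t(y).
\]
Define $M_k^t$ like $M_k$, with $F_t$ in place of $F$. By \eqref{eq:self},
Lemma~\ref{lem:step} applies to the conditional law of $z_t$ with $a=\theta$. For
$t<T\le n$, let $k=T-t$ and let $y$ attain the minimum in $M^t_{k+1}(x_t)$. Then
\[
  \E_tM_k^{t+1}(x_{t+1})
  \le\E_t\Bigl[F_{t+1}(y)+\frac{\norm{x_{t+1}-y}^2}{2hk}\Bigr]
  =F_t(y)+\frac{\E_t\norm{x_{t+1}-y}^2}{2hk}
  \le\Bigl(1+\frac\theta k\Bigr)M_{k+1}^t(x_t).
\]
Iterating as in \eqref{eq:product}, and applying \eqref{eq:end} to $F_T$, we obtain
\begin{equation}\label{eq:unused}
  \E f_T(x_T)=\E F_T(x_T)\le B_T\qquad\text{for every }1\le T\le n.
\end{equation}

\paragraph{Used losses.}
We use a leave-one-out stability argument of the standard kind \citep{hardt,lei}; at this
point \citet{attia} invoke a stability lemma of \citet{evron}. By \eqref{eq:coco},
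\begin{equation}\label{eq:nonexp}
  \norm{(u-\eta\nabla f_i(u))-(v-\eta\nabla f_i(v))}^2
  \le\norm{u-v}^2-\frac{1-\theta}{\theta}\eta^2\norm{\nabla f_i(u)-\nabla f_i(v)}^2.
\end{equation}
Taking $u=x_i$ and $v=x^\star$ and summing gives
$\sum_{i<T}\norm{x_{i+1}-x_i}^2\le\theta D^2/(1-\theta)$.

For $i<T$, let $x^{(i)}$ be the output of SGD on $z_1,\ldots,z_{T-1}$ with $z_i$ skipped.
By \eqref{eq:nonexp}, gradient steps are nonexpansive, so
$\norm{x_T-x^{(i)}}\le\norm{x_{i+1}-x_i}$. Since the ordering is uniform, $(x^{(i)},z_i)$
has the law of $(x_{T-1},z_{T-1})$, and so $\E f_i(x^{(i)})\le B_{T-1}$ by
\eqref{eq:unused}. Moreover, \eqref{eq:smooth}, Young's inequality and \eqref{eq:self}
give
\[
  f_i(u)\le f_i(v)+\frac1{2\beta}\norm{\nabla f_i(v)}^2+\beta\norm{u-v}^2
  \le2f_i(v)+\beta\norm{u-v}^2.
\]
Apply this with $u=x_T$ and $v=x^{(i)}$, and sum over $i<T$. Since $TB_T$ increases with
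$T$ and $\beta\theta<2/\eta$,
\begin{equation}\label{eq:used}
  \sum_{i<T}\E f_i(x_T)\le2(T-1)B_{T-1}+\frac{\beta\theta D^2}{1-\theta}
  \le2TB_T+\frac{2D^2}{\eta(1-\theta)}.
\end{equation}

\paragraph{Combining the bounds.}
We have $nF=\sum_{i<T}f_i+(n-T+1)F_T$. By \eqref{eq:unused} and \eqref{eq:used}, together
with $2\le T\le n$ and $e^\theta\le1/(1-\theta)$,
\[
  \E F(x_T)\le\frac{n+T+1}{n}B_T+\frac{2D^2}{\eta(1-\theta)n}
  \le\Bigl(\frac52+2\Bigr)\frac{D^2}{\eta(1-\theta)T^{1-\theta}}
  =\frac{9D^2}{\eta(2-\beta\eta)T^{1-\beta\eta/2}},
\]
as claimed.\qed

\end{document}
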